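\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\bfi}{\bfseries\itshape}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\MC}{\mathrm{MC}}
\DeclareMathOperator{\capa}{Cap}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{\textbf{Memory of recurrent networks with several inputs:\\ Does the input mask matter?}}
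\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ballarin, Grigoryeva, and Ortega proved that the memory curve of a generic linear recurrent network with one input does not depend on its input mask. We study networks with $N$ neurons and $d$ inputs. We characterize exact neutrality, which is exceptional when $d\geq2$, and prove that neutrality survives up to a logarithmic error. Let $A$ be any stable connectivity matrix that admits a controllable mask. With high probability over a random mask, the network performs, in all tasks at once, like a delay line of length $N/d$ applied to the input filtered by $\det(\I-wA)^{-1/d}$. The error in the length is logarithmic in $N$, in the resolvent norm of $A$, and in parameters of the mask and input laws. The logarithmic order is optimal under our hypotheses. As applications, we compute the limiting memory curve from the eigenvalue distribution of $A$ and show that networks with i.i.d.\ connectivity forget abruptly at lag $N/d$.
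\end{abstract}

\section{Introduction}

A recurrent neural network summarizes the history of its input in a state of fixed dimension. In reservoir computing, the connectivity matrix and the input mask that produce this state are sampled at random, and only a linear readout is trained. It is therefore important to know which of these random choices affect the information that the readout can reach. The usual measure is the {\bfi memory capacity} of \citet{Jaeger}, which records, lag by lag, the fraction of the variance of a past input that can be recovered from the present state.

For linear networks with one input, the role of the mask is well understood. With white noise inputs, the total capacity is the rank of the controllability matrix \citep{Jaeger,GGO}. \citet{BGO} proved a finer statement, {\bfi input mask neutrality}: if the connectivity matrix has distinct eigenvalues, then all controllable masks give the same capacity at every lag, for every weakly stationary input (Proposition~3.1 and Theorem~A.1 of the arXiv version). A continuous-time version is due to \citet{HSa}. Among later contributions, \citet{Guan} obtain a mask-free formula when a signal and a noise enter through the same weight vector, and leave other pathways open. \citet{Jeon} compute total capacities for low-rank connectivity, and \citet{BGO2} show that in nonlinear networks even the scale of the input matters.

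Less is known when there are several inputs. \citet{HSb} study empirically how memory is shared among input components. \citet{GHLO} give capacity formulas that involve the mask, and \citet{Charles} prove recovery guarantees for sparse and low-rank inputs with nonlinear decoders. We know of no neutrality theorem for the memory curve in this setting. The scalar proof does not extend: it removes the mask by a change of basis that commutes with the connectivity matrix, and generically such changes of basis have $N$ parameters, whereas the mask has $Nd$.

We make two contributions. The first is an extension of the neutrality theorem to any number of inputs. Proposition~\ref{prop:exact} determines when neutrality is exact, and shows that for $d\geq 2$ it fails for every matrix with distinct eigenvalues. Our main result, Theorem~\ref{thm:main}, shows that for random masks the failure is small. If the parameters of the problem are polynomially bounded in $N$, and $d$, the stability margin, and the input are fixed, then with high probability two masks satisfy
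\begin{equation}\label{eq:intro}
\sum_{a=1}^d\sum_{\tau=0}^\infty\big|\MC^a_\tau(C)-\MC^a_\tau(C')\big|=O(\log N),
\end{equation}
where $\MC^a_\tau$ is the capacity for channel $a$ at lag $\tau$. For comparison, the total white noise capacity is $N$. The connectivity matrix need not be random or diagonalizable, and gaps between its eigenvalues play no role. Proposition~\ref{prop:sharp} shows that the order in \eqref{eq:intro} is attained, and that arbitrary controllable masks can differ by order $N$.

The second contribution is a description of the common memory curve for large $N$. For i.i.d.\ connectivity and one input, it includes the limiting profile at lags $\tau\approx N$, a regime that \citet{BGO} left for future work.

Section~\ref{sec:setup} sets up the problem and treats exact neutrality. Section~\ref{sec:main} contains the main theorem, its proof, and the lower bound. Section~\ref{sec:large} deals with large networks, Section~\ref{sec:disc} discusses the scope of the results, and Section~\ref{sec:concl} concludes.

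\subsection{Notation}

We write $\M_{n,m}$ for the real or complex $n\times m$ matrices, $\M_n=\M_{n,n}$, and $\I$ for the identity. The symbols $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_1$ denote the operator, Frobenius, and trace norms, $\rho(A)$ is the spectral radius, and $\cond(Z)=\|Z\|\|Z^{-1}\|$. The space $\cP_m$ consists of the row vectors of $d$ complex polynomials in $w$ of degree less than $m$, with $\cP_m=\{0\}$ for $m\leq0$. The orthogonal projection onto $\cE$ is $\Pi_\cE$, and $\partial_X$ is the derivative in the direction $X$.

\section{Linear Memory Capacity with Several Inputs}\label{sec:setup}

Let $1\leq d\leq N$. We consider the linear echo state network
\begin{equation}
\mathbf{x}_t=A\mathbf{x}_{t-1}+C\mathbf{z}_t,\qquad t\in\mathbb{Z},
\end{equation}
with a real {\bfi connectivity matrix} $A\in\M_N$, $\rho(A)<1$, and a real {\bfi input mask} $C\in\M_{N,d}$. The input $\mathbf{z}_t=(z^1_t,\dots,z^d_t)^\top$ is weakly stationary, and each channel has mean zero and variance one. The stationary state is $\mathbf{x}_t=\sum_{j\geq0}A^jC\mathbf{z}_{t-j}$.

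The mask is {\bfi controllable} if the columns of $C,AC,A^2C,\dots$ span the state space. We call $A$ {\bfi admissible} if it has a controllable mask with $d$ columns. Equivalently, all its eigenvalues have geometric multiplicity at most $d$, or it has at most $d$ nonconstant invariant factors \citep{Kailath}.

\subsection{Memory Capacity and Readout Spaces}

We identify a row-vector function $g(w)=\sum_{j\geq 0}g_jw^j$, analytic on the closed unit disc, with the random variable $\sum_jg_j\mathbf{z}_{-j}$. Its variance is $\|g\|_\mu^2=\int g\,d\mu\,g^*$, where $\mu$ is the matrix spectral measure of the input on the unit circle. The linear readouts of $\mathbf{x}_0$ then form the {\bfi readout space}
\[
\cV(C):=\{\mathbf{W}^\top(\I-wA)^{-1}C:\ \mathbf{W}\in\mathbb{C}^N\}.
\]
Allowing complex weights does not change the best approximation of a real variable. A {\bfi target} is any random variable $Y$ with mean zero and variance one. The capacity of a finite-dimensional space $\cE$ for $Y$, and the memory capacities of the network, are
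\[
\capa(Y\mid\cE):=\|\Pi_\cE Y\|^2=1-\min_{g\in\cE}\E|Y-g|^2,\qquad \MC^a_\tau(C):=\capa(z^a_{-\tau}\mid\cV(C)).
\]
Future inputs and nonlinear functions of the input are also allowed as targets. When $A$ or $C$ is random, capacities are computed with their values frozen.

We say that the input is {\bfi standard white noise} if the $z^a_t$ are orthonormal. In that case $\sum_{a,\tau}\MC^a_\tau(C)=\tr\Pi_{\cV(C)}=N$ for every controllable mask. In general, we need a measure of how far the channels are from being redundant.

\begin{definition}
The input is {\bfi $\boldsymbol\kappa$-balanced} if $\nu\,\I\leq\mu\leq\kappa^2\nu\,\I$ for some scalar measure $\nu$.
\end{definition}

Every scalar input is $1$-balanced, and so are $d$ uncorrelated copies of it. An input whose spectral density has condition number at most $\kappa^2$ at each frequency is $\kappa$-balanced. For a $\kappa$-balanced input and a continuous matrix function $F$, the definition gives
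\begin{equation}\label{eq:mult}
\|gF\|_\mu\leq\kappa\,\|g\|_\mu\max_{|w|=1}\|F(w)\|.
\end{equation}

\subsection{Exact Neutrality Is Exceptional}

The next result is a short consequence of the rational canonical form.

\begin{proposition}[{\bf Exact neutrality}]\label{prop:exact}
Let $A$ be admissible, with invariant factors $m_1,\dots,m_d$, where $m_{a+1}$ divides $m_a$ and some may equal $1$. The following are equivalent:
\begin{description}
\item[(i)] $m_1=\dots=m_d$.
\item[(ii)] $\cV(C)$ is the same space of functions for all controllable masks, so that no capacity depends on the mask, whatever the input.
\item[(iii)] For standard white noise, the capacities $\MC^a_\tau(C)$ are the same for all controllable masks.
\end{description}
\end{proposition}

\begin{proof}
Assume {\bf(i)}. The minimal polynomial $m_1$ has degree $n=N/d$. Put $\widetilde m(w)=w^nm_1(1/w)$. Since $m_1(A)=0$, the function $\widetilde m(w)(\I-wA)^{-1}$ is a polynomial of degree less than $n$. Thus $\cV(C)\subset\cP_n/\widetilde m$, and both spaces have dimension $N$ when $C$ is controllable. This gives {\bf(ii)}, which clearly implies {\bf(iii)}.

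Assume {\bf(iii)}. Decompose $\R^N$ into cyclic subspaces of dimensions $\deg m_a$ with generators $\mathbf{c}_a$, where $\mathbf{c}_a=0$ if $m_a=1$. With the mask $(\mathbf{c}_1|\dots|\mathbf{c}_d)$, the network splits into uncorrelated controllable networks with one input each. Hence $\sum_\tau\MC^1_\tau=\deg m_1$. Exchanging $\mathbf{c}_1$ and $\mathbf{c}_d$ changes this sum to $\deg m_d$, so the two degrees agree and {\bf(i)} holds.
\end{proof}

For $d=1$, condition {\bf(i)} is empty, and we recover the theorem of \citet{BGO} without its assumptions on the eigenvalues. For $d\geq2$, the condition fails as soon as $A$ has a simple eigenvalue.

\section{Neutrality with Respect to Random Input Masks}\label{sec:main}

We first construct a reference space that does not involve the mask and state the main theorem. We then prove it by studying the determinant of the block Krylov matrix, and finish with a lower bound.

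\subsection{A Mask-Free Reference Network}

The polynomial $q(w):=\det(\I-wA)$ has no zeros in the disc $|w|<1/\rho(A)$. On this disc we define
\begin{equation}\label{eq:ref}
\varphi(w):=q(w)^{-1/d}=\exp\Big(\frac1d\sum_{j\geq1}\frac{\tr A^j}{j}\,w^j\Big),\qquad \cD_m:=\varphi\,\cP_m .
\end{equation}
The space $\cD_m$ is the readout space of a {\bfi filtered delay line}: each channel passes through the scalar filter $\varphi$, and the last $m$ values are stored. It depends only on $d$, $m$, and the eigenvalues of $A$. For $d=1$, the proof of Proposition~\ref{prop:exact} gives $\cV(C)=\cD_N$ for all controllable masks. We write $n_-=\lfloor N/d\rfloor$ and $n_+=\lceil N/d\rceil$.

\begin{theorem}[{\bf Input mask neutrality with several inputs}]\label{thm:main}
Let $A\in\M_N$ be admissible, let $R>1$ satisfy $R\rho(A)<1$, and let $\Lambda\geq2$ be an upper bound for $\|(\I-wA)^{-1}\|$ on $|w|\leq R$. Let $C\in\M_{N,d}$ have independent entries with densities bounded by $1/\sigma$. For $\delta\in(0,1)$, put
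\[
B:=\frac{400\,\Lambda^2N^5}{\delta}\Big(N+\frac{\|C\|}{\sigma}\Big),\qquad \varepsilon_k:=\frac{\kappa B^4}{R-1}\,R^{-k}.
\]
With probability at least $1-\delta$, the following hold simultaneously for all $\kappa\geq1$, all $\kappa$-balanced inputs, and all integers $k\geq0$.
\begin{description}
\item[(i)] For every target $Y$,
\[
\capa(Y\mid\cD_{n_--k})-2\varepsilon_k\ \leq\ \capa(Y\mid\cV(C))\ \leq\ \capa(Y\mid\cD_{n_++k})+2\varepsilon_k .
\]
\item[(ii)] If $d\mu\leq S\,\I\,d\theta/2\pi$ and $\varepsilon_k\leq1/N$, then
\[
\sum_{a=1}^d\sum_{\tau=0}^\infty\big|\MC^a_\tau(C)-\capa(z^a_{-\tau}\mid\cD_{n_-})\big|\leq S\,(2dk+d+3).
\]
\item[(iii)] Let $\psi$ be a scalar analytic function with $M^{-1}\leq|\psi/\varphi|\leq M$ on $|w|\leq R$. Then {\bf(i)} and {\bf(ii)} also hold with $\psi\cP_m$ in place of $\cD_m$ and $M^2\varepsilon_k$ in place of $\varepsilon_k$.
\end{description}
\end{theorem}

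The condition $\varepsilon_k\leq1/N$ holds once $k\geq\log\big(\kappa NB^4/(R-1)\big)/\log R$. Suppose that $d$, $R$, and $S$ are fixed and that $\Lambda$, $\kappa$, $\|C\|/\sigma$, and $1/\delta$ are polynomially bounded in $N$. Applying {\bf(ii)} to two masks, which may have different laws, then gives \eqref{eq:intro}. If $\|A\|\leq\rho<1$, one can take $R=\rho^{-1/2}$ and $\Lambda=2/(1-\sqrt\rho)$. The entries of $C$ need not be centered, so small random perturbations of an arbitrary mask are covered.

\subsection{Krylov Determinants and Conditioning}

In this subsection $N=nd$, the matrices $A$ and $C$ may be complex, and
\[
K(C):=(C\,|\,AC\,|\,\dots\,|\,A^{n-1}C),\qquad f(C):=\det K(C).
\]
We shall write $\cV(C)=\cP_nQ^{-1}$ for a $d\times d$ matrix polynomial $Q$, and we need a polynomial bound on $\cond Q(w)$. The coefficients of $Q$ solve a linear system with matrix $K(C)$, which is often exponentially ill-conditioned. Bounds on its smallest singular value, such as those of \citet{Chen}, are accordingly exponentially small in $n$ and do not suffice here (see \citealt{Shao} for a related use of matrix polynomials). We use logarithmic derivatives of $f$ instead, since they do not depend on the size of $f$.

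Parts {\bf(i)} and {\bf(ii)} of the next lemma are the classical controller form \citep{Kailath}. Part {\bf(iii)} is the key step. It was suggested by the way in which Baker functions are recovered from tau functions in the theory of integrable systems \citep{SW}.

\begin{lemma}[{\bf Krylov determinant identity}]\label{lem:identity}
If $f(C)\neq0$, there is a polynomial $Q$ with values in $\M_d$ such that:
\begin{description}
\item[(i)] $\det Q(w)=\det(\I-wA)$.
\item[(ii)] $\cV(C)=\cP_nQ^{-1}$.
\item[(iii)] If $\I-wA$ is invertible and $G:=w(\I-wA)^{-1}$, then for all $Z,Z'\in\M_d$,
\begin{equation}\label{eq:identity}
\tr\big(Q(w)^{-1}ZQ(w)Z'\big)=\tr(ZZ')+\partial_{X_0}\log f(C)+\partial_{X_1}\partial_{X_2}\log f(C),
\end{equation}
where the directions $X_0=GACZZ'$, $X_1=GCZ$, and $X_2=ACZ'$ are held fixed when differentiating.
\end{description}
\end{lemma}

\begin{proof}
Write $K=K(C)$. Since $K$ is invertible, there are unique $Q_1,\dots,Q_n\in\M_d$ with
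\[
A^nC+\sum_{j=0}^{n-1}A^jCQ_{n-j}=0 .
\]
Set $Q_0=\I$ and $Q(w)=\sum_{j=0}^nQ_jw^j$. Let $E_0,\dots,E_{n-1}\in\M_{N,d}$ be the block columns of the identity, and let $J$ be the block shift, $JE_j=E_{j+1}$ for $j<n-1$ and $JE_{n-1}=0$. Then $C=KE_0$ and
\[
T:=K^{-1}AK=J-UE_{n-1}^\top,\qquad U:=\sum_{j=0}^{n-1}E_jQ_{n-j}.
\]
The block row $\ell:=\sum_{j=0}^{n-1}w^{n-1-j}E_j^\top$ satisfies
\begin{equation}\label{eq:ell}
\ell(\I-wJ)=E_{n-1}^\top,\qquad w\ell U=Q-\I,\qquad\text{and hence}\qquad \ell(\I-wT)=QE_{n-1}^\top .
\end{equation}
Since $\det(\I-wJ)=1$, Sylvester's determinant identity gives $\det(\I-wT)=\det(\I+w\ell U)=\det Q$. This proves {\bf(i)}.

For {\bf(ii)}, let $P(w):=\sum_{j=0}^{n-1}E_j\,w^j\sum_{i=0}^{n-1-j}Q_iw^i$. Comparing blocks gives $(\I-wT)P=E_0Q$, so that $(\I-wA)^{-1}C=KPQ^{-1}$. Block $j$ of $P$ has degree less than $n$ and lowest-order term $w^j\I$. The rows of $P$, and hence those of $KP$, are therefore a basis of $\cP_n$.

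For {\bf(iii)}, the linearity of $C\mapsto K(C)$ and Jacobi's formula give
\[
\partial_X\log f=\tr\big(K^{-1}K(X)\big),\qquad \partial_X\partial_{X'}\log f=-\tr\big(K^{-1}K(X)K^{-1}K(X')\big).
\]
Let $\widehat Z$ be block diagonal with $n$ blocks equal to $Z$, and let $\Gamma=w(\I-wT)^{-1}$. As $G$ commutes with $A$,
\[
K^{-1}K(X_0)=\Gamma T\widehat Z\widehat Z',\qquad K^{-1}K(X_1)=\Gamma\widehat Z,\qquad K^{-1}K(X_2)=T\widehat Z' .
\]
The two derivatives in \eqref{eq:identity} thus add up to $\tr\big(\Gamma(T\widehat Z-\widehat ZT)\widehat Z'\big)$. Since $J$ commutes with $\widehat Z$, we have $T\widehat Z-\widehat ZT=(\widehat ZU-UZ)E_{n-1}^\top$. Moreover, $E_{n-1}^\top\widehat Z'=Z'E_{n-1}^\top$, $\ell\widehat Z=Z\ell$, and $E_{n-1}^\top\Gamma=wQ^{-1}\ell$ by \eqref{eq:ell}. The sum therefore equals
\[
\tr\big(Q^{-1}w\ell\,(\widehat ZU-UZ)Z'\big)=\tr\big(Q^{-1}\big(Z(Q-\I)-(Q-\I)Z\big)Z'\big)=\tr(Q^{-1}ZQZ')-\tr(ZZ').\qedhere
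\]
\end{proof}

We also need the known fact that $f$ is not identically zero. We include a proof that covers matrices that are not diagonalizable.

\begin{lemma}\label{lem:nonzero}
If $A$ is admissible, then $f$ is a nonzero polynomial.
\end{lemma}

\begin{proof}
The controllable masks and the masks that maximize the rank of $K(C)$ form nonempty Zariski-open sets, so some $C$ belongs to both. Suppose that $K(C)\mathbf{p}=0$ and $\mathbf{y}^*K(C)=0$ with $\mathbf{p},\mathbf{y}\neq0$. Then $\mathbf{y}^*K(X)\mathbf{p}=0$ for all $X$, because otherwise $K(C)+sK(X)$ would have larger rank for small $s\neq0$.

We can write $K(X)\mathbf{p}=\sum_ap_a(A)X\mathbf{e}_a$, where the $p_a$ are polynomials of degree less than $n$, not all zero. It follows that $\mathbf{y}^*p_a(A)=0$ for some $p_a\neq0$. Every row $\mathbf{y}^*A^j$ is then a linear combination of those with $j<n$. Hence $\mathbf{y}^*A^jC=0$ for all $j$, which contradicts controllability.
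\end{proof}

The last ingredient is an elementary root-counting estimate. Its first-order part appears, for instance, in \citet[Lemma 4.3]{Han}.

\begin{lemma}\label{lem:anti}
Let $p$ be a nonzero complex polynomial in $D$ variables, of degree at most $n$ in each. Evaluate it at independent real random variables with densities bounded by $1/\sigma$. Let $\eta\in(0,1)$ and $t=4n^2D^2/(\sigma\eta)$. With probability at least $1-\eta$,
\[
p\neq0,\qquad|\partial_i\log p|\leq t,\qquad|\partial_i\partial_j\log p|\leq2t^2\qquad\text{for all }i,j.
\]
\end{lemma}

\begin{proof}
Let $g$ be a nonzero polynomial among $p,\partial_1p,\dots,\partial_Dp$. Its value is almost surely nonzero. Condition on all variables except the $j$th, called $\xi$. Then $\partial_jg/g=\sum_r(\xi-r)^{-1}$, where $r$ runs over at most $n$ roots. If $|\partial_jg/g|>t$, then $\xi$ is within $n/t$ of a root, which has probability at most $2n^2/(\sigma t)$. There are at most $2D^2$ pairs $(g,j)$. Outside an event of probability $\eta$ we therefore have $|\partial_ip|\leq t|p|$ and $|\partial_j\partial_ip|\leq t|\partial_ip|\leq t^2|p|$ for all $i,j$. The claim follows.
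\end{proof}

\subsection{Proof of the Neutrality Theorem}

We return to general $N$. The next result shows that the mask acts on the readout space only through well-conditioned analytic factors.

\begin{proposition}\label{prop:factor}
Under the hypotheses of Theorem~\ref{thm:main}, with probability at least $1-\delta$ there are $\M_d$-valued functions $F_-$ and $F_+$, analytic and invertible on $|w|\leq R$, with $\|F_\pm\|\leq B^2$ and $\|F_\pm^{-1}\|\leq B^2$ on that disc, such that
\begin{equation}\label{eq:factor}
\varphi\,\cP_{n_-}F_-^{-1}\ \subset\ \cV(C)\ \subset\ \varphi\,\cP_{n_+}F_+^{-1}.
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: two networks of sizes $n_\pm d$.} By Schur's theorem, there is a complex $\Omega\in\M_{N,n_-d}$ whose columns are orthonormal and span an $A^*$-invariant subspace. Put $A_-=\Omega^*A\Omega$ and $C_-=\Omega^*C$. Then $\Omega^*A=A_-\Omega^*$, so $A_-$ is admissible and $(\I-wA_-)^{-1}\Omega^*=\Omega^*(\I-wA)^{-1}$.

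Next, choose a real $\lambda_0$ outside the spectrum of $A$ with $|\lambda_0|\leq1/(2R)$. Let $A_+=A\oplus\lambda_0\I$, where the new block has size $n_+d-N<d$. This matrix is also admissible. We obtain $C_+$ by appending to $C$ rows with independent entries that are uniform on $[-\sigma/2,\sigma/2]$.

The readout spaces of these networks satisfy $\cV_-\subset\cV(C)\subset\cV_+$. Both resolvents are bounded by $\Lambda$ on $|w|\leq R$, and $\|C_\pm\|\leq\|C\|+\sigma N$.

\emph{Step 2: derivatives of the determinants.} Let $f_\pm$ be the Krylov determinants of $A_\pm$. By Lemma~\ref{lem:nonzero} and the surjectivity of $\Omega^*$, $f_-(\Omega^*C)$ is a nonzero polynomial in the $D_-=Nd$ entries of $C$. Likewise, $f_+(C_+)$ is a nonzero polynomial in the $D_+=n_+d^2$ entries of $C_+$. Each entry enters linearly in at most $n_\pm$ columns of the Krylov matrix, so the degree in each variable is at most $n_\pm$. Also, $D_\pm\leq n_\pm D_\pm\leq4N^2$.

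We apply Lemma~\ref{lem:anti} to both polynomials with $\eta=\delta/2$ and use the Cauchy--Schwarz inequality. For $f_-$, a direction $X$ corresponds to the direction $\Omega X$ of $C$, which has the same Frobenius norm. With probability at least $1-\delta$, we obtain $f_\pm(C_\pm)\neq0$ and, for all complex $X,X'$,
\begin{equation}\label{eq:der}
|\partial_X\log f_\pm|\leq L\|X\|_F,\qquad|\partial_X\partial_{X'}\log f_\pm|\leq2L^2\|X\|_F\|X'\|_F,\qquad L:=\frac{256N^5}{\sigma\delta}.
\end{equation}
By Fubini's theorem, the appended rows can be fixed so that this event has probability at least $1-\delta$ with respect to $C$ alone.

\emph{Step 3: conditioning.} On this event, let $Q_\pm$ be given by Lemma~\ref{lem:identity}. Fix $|w|\leq R$ and drop the subscript $\pm$ in this step. Choose unit vectors with $\mathbf{u}_1^*Q(w)^{-1}\mathbf{u}_2=\|Q(w)^{-1}\|$ and $\mathbf{u}_3^*Q(w)\mathbf{u}_4=\|Q(w)\|$. For $Z=\mathbf{u}_2\mathbf{u}_3^*$ and $Z'=\mathbf{u}_4\mathbf{u}_1^*$, the left side of \eqref{eq:identity} is $\cond Q(w)$.

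We have $\|GA\|=\|(\I-wA)^{-1}-\I\|\leq2\Lambda$ and $\|G\|\leq R\Lambda$. Cauchy's estimate for the first Taylor coefficient of the resolvent gives $\|A\|\leq\Lambda/R$. The three directions have rank at most one, so $\|X_0\|_F\leq2\Lambda\|C\|$ and $\|X_1\|_F\|X_2\|_F\leq\Lambda^2\|C\|^2$. Restoring the subscripts and writing $\beta=L\Lambda\|C_\pm\|$, we deduce from \eqref{eq:identity} and \eqref{eq:der} that
\[
\cond Q_\pm(w)\leq1+2\beta+2\beta^2\leq2(1+\beta)^2\leq B^2/\Lambda^2 .
\]
The last inequality uses $2\cdot257^2\leq400^2$.

\emph{Step 4: normalization.} Put $F_\pm=\varphi Q_\pm$. Lemma~\ref{lem:identity}{\bf(ii)} gives $\cV_\pm=\varphi\cP_{n_\pm}F_\pm^{-1}$, and hence \eqref{eq:factor}. By Lemma~\ref{lem:identity}{\bf(i)}, $\det F_\pm=\det(\I-wA_\pm)/\det(\I-wA)$. This is a product of fewer than $d$ factors $(1-w\lambda)^{\pm1}$, where $\lambda$ is an eigenvalue of $A_+$ and so $\Lambda^{-1}\leq|1-w\lambda|\leq2\leq\Lambda$. The geometric mean of the singular values of $F_\pm(w)$ thus lies in $[\Lambda^{-1},\Lambda]$. Consequently, $\|F_\pm\|$ and $\|F_\pm^{-1}\|$ are at most $\Lambda\cond Q_\pm\leq B^2$.
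\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on the event of Proposition~\ref{prop:factor}, which does not involve the input. Write $[F]_k$ for the Taylor polynomial of degree $k$ of $F$. For $F=F_-$ and $F=F_+^{-1}$, Cauchy's estimates give
\begin{equation}\label{eq:taylor}
\max_{|w|=1}\|F-[F]_k\|\leq B^2R^{-k}/(R-1).
\end{equation}
If $g\in\cD_{n_--k}$, then $g':=g[F_-]_kF_-^{-1}$ lies in $\cV(C)$ by \eqref{eq:factor}, and $g-g'=g(F_--[F_-]_k)F_-^{-1}$. If $g\in\cV(C)$, then $gF_+\in\cD_{n_+}$, so $g':=gF_+[F_+^{-1}]_k$ lies in $\cD_{n_++k}$, and $g-g'=gF_+(F_+^{-1}-[F_+^{-1}]_k)$. In both cases $\|g-g'\|_\mu\leq\varepsilon_k\|g\|_\mu$ by \eqref{eq:mult} and \eqref{eq:taylor}. Hence
\begin{equation}\label{eq:incl}
\|(\I-\Pi_{\cE'})\Pi_\cE\|\leq\varepsilon_k\quad\text{for }(\cE,\cE')=(\cD_{n_--k},\cV(C))\text{ and }(\cE,\cE')=(\cV(C),\cD_{n_++k}).
\end{equation}
For either pair, $\|\Pi_\cE Y\|\leq\|\Pi_{\cE'}Y\|+\varepsilon_k$. Both norms are at most one, so $\|\Pi_\cE Y\|^2\leq\|\Pi_{\cE'}Y\|^2+2\varepsilon_k$. This proves {\bf(i)}.

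For {\bf(ii)}, write $\cE=\cD_{n_--k}$ and $\Pi=\Pi_{\cV(C)}$. The measure $\nu$ is now nonzero and absolutely continuous, so nonzero analytic functions have nonzero norm. Thus $r:=\dim\cE=d\max(n_--k,0)$, and $N-r\leq d(k+1)$. Consider the decomposition
\[
\Pi-\Pi_\cE=\Pi(\I-\Pi_\cE)\Pi-(\I-\Pi)\Pi_\cE\Pi-\Pi_\cE(\I-\Pi).
\]
By \eqref{eq:incl}, the first term is positive semidefinite with trace at most $N-(1-\varepsilon_k^2)r$, and each of the other two has trace norm at most $\varepsilon_kr$. Since $\varepsilon_kr\leq1$ and $\|\Pi_{\cD_{n_-}}-\Pi_\cE\|_1\leq dk$, the operator $\Delta:=\Pi-\Pi_{\cD_{n_-}}$ satisfies $\|\Delta\|_1\leq2dk+d+3$.

The bound on $\mu$ gives $\|\sum c_{a,\tau}z^a_{-\tau}\|^2\leq S\sum|c_{a,\tau}|^2$. By duality, $\sum_{a,\tau}|\langle g,z^a_{-\tau}\rangle|^2\leq S$ for every unit vector $g$. Applying this to the eigenvectors of $\Delta$ yields $\sum_{a,\tau}|\langle\Delta z^a_{-\tau},z^a_{-\tau}\rangle|\leq S\|\Delta\|_1$, which is {\bf(ii)}.

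Finally, \eqref{eq:factor} remains true when $\varphi$ and $F_\pm$ are replaced by $\psi$ and $(\psi/\varphi)F_\pm$. The bound $B^2$ becomes $MB^2$, and the same argument gives {\bf(iii)}.
\end{proof}

\subsection{The Logarithmic Error Is Necessary}

\begin{proposition}[{\bf Lower bound}]\label{prop:sharp}
Let $d=2$, $N=2n$, and $A=J/2$, where $J\mathbf{e}_i=\mathbf{e}_{i+1}$ for $i<N$ and $J\mathbf{e}_N=0$. Let $1\leq k<n$ and $\sigma=4^{-k}/N$. For $j\in\{0,k\}$, let $C^{(j)}$ be any mask whose entries are within $\sigma/2$ of those of $(\mathbf{e}_1|\mathbf{e}_{n+j+1})$. Both masks are controllable and, for standard white noise,
\[
\sum_{\tau\geq0}\big|\MC^1_\tau(C^{(k)})-\MC^1_\tau(C^{(0)})\big|\geq k-27 .
\]
\end{proposition}

\begin{proof}
Write $C^{(j)}=(\mathbf{c}_1|\mathbf{c}_2)$, $n_1=n+j$, and $n_2=n-j$. Let $K$ have the columns $J^s\mathbf{c}_1$, $0\leq s<n_1$, followed by $J^s\mathbf{c}_2$, $0\leq s<n_2$. Then $\|K-\I\|\leq N\sigma/2\leq1/2$, so the mask is controllable and $\|K^{-1}\|\leq2$. For $\tau<n_a$, let $\mathbf{u}^\top$ be the row of $K^{-1}$ dual to the column $J^\tau\mathbf{c}_a$. Then
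\[
2^\tau\mathbf{u}^\top\mathbf{x}_0-z^a_{-\tau}=\sum_{b=1}^2\sum_{s\geq n_b}2^{\tau-s}(\mathbf{u}^\top J^s\mathbf{c}_b)\,z^b_{-s}.
\]
In this sum $\|J^s\mathbf{c}_1\|\leq2$ and $\|J^s\mathbf{c}_2\|\leq4^{-k}$, because $J^{n_2}\mathbf{e}_{n+j+1}=0$. Therefore
\[
1-\MC^a_\tau(C^{(j)})\leq\tfrac43\big(16\cdot4^{\tau-n-j}+4\cdot16^{-k}\,4^{\tau-n+j}\big)\leq27\cdot4^{\tau-n-j},
\]
and $\sum_{\tau<n_a}(1-\MC^a_\tau(C^{(j)}))\leq9$. For $j=k$, this gives $\sum_{\tau\geq n}\MC^1_\tau\geq k-9$. For $j=0$, the lags $\tau<n$ of the two channels account for at least $N-18$ of the total capacity $N$, so $\sum_{\tau\geq n}\MC^1_\tau\leq18$.
\end{proof}

If the entries are drawn independently and uniformly from the allowed intervals, Theorem~\ref{thm:main} applies with $R=3/2$ and $\Lambda=4$. For $k=\lfloor\log_2N\rfloor$ we have $\|C\|/\sigma=O(N^3)$, so the order $\log N$ in \eqref{eq:intro} is attained. The choice $k=n-1$ shows that controllability alone does not give a bound $o(N)$.

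\section{Memory Curves of Large Networks}\label{sec:large}

In this section $d$ is fixed and $N\to\infty$. The mask is independent of $A$, and its entries are i.i.d.\ with a fixed law that has a bounded density and finite variance. In particular, $\|C\|\leq N$ with probability tending to one.

\subsection{The Limit Shape}

On the scale of $N$, the memory curve is determined by the Poisson integral of the eigenvalue distribution. For a probability measure $\alpha$ supported inside the unit disc, put
\[
p_\alpha(\theta):=\int\frac{1-|\lambda|^2}{|e^{i\theta}-\lambda|^2}\,d\alpha(\lambda),\qquad\Phi_\alpha(x):=\frac1{2\pi}\mathrm{Leb}\{\theta\in[0,2\pi):p_\alpha(\theta)>x\}.
\]

\begin{corollary}[{\bf Limit shape}]\label{cor:shape}
Let $A_N\in\M_N$ be admissible with $\rho(A_N)\leq\rho<1$. Suppose that $\log\max_{|w|\leq R}\|(\I-wA_N)^{-1}\|=o(N)$ for some $R\in(1,1/\rho)$, and that the empirical eigenvalue distributions $\alpha_N$ converge weakly to $\alpha$. For standard white noise and every channel $a$,
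\[
\int_0^\infty\big|\MC^a_{\lfloor xn_-\rfloor}(C)-\Phi_\alpha(x)\big|\,dx\longrightarrow0\quad\text{in probability.}
\]
\end{corollary}

\begin{proof}
Write $n=n_-$ and $q_N=\det(\I-wA_N)$. By weak convergence and equicontinuity, $N^{-1}\log|q_N(w)|$ converges to $\int\log|1-w\lambda|\,d\alpha$ uniformly on $|w|\leq R$. Theorem~\ref{thm:main}{\bf(iii)} therefore applies to $\psi=1/q_n$ with $\log M=o(N)$. We take $\delta=1/N$, so that $k=o(N)$ suffices in part {\bf(ii)}. It remains to prove the claim for the space $\cP_n/q_n$. This space is the orthogonal sum of $d$ identical scalar spaces, so we may assume $d=1$.

Let $b(w)=w^nq_n(1/w)/q_n(w)=\sum_jb_jw^j$ be the Blaschke product whose zeros are the eigenvalues of $A_n$. It is classical that $\cP_n/q_n$ is the orthogonal complement of $bH^2$ in the Hardy space $H^2$ \citep{GMR}. The functions $w^ib$, $i\geq0$, are an orthonormal basis of $bH^2$. The capacity at lag $\tau$ is thus $1-\sum_{j\leq\tau}|b_j|^2=\sum_{j>\tau}|b_j|^2$.

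On the unit circle, $|b|=1$ and the argument of $b(e^{i\theta})$ has derivative $np_{\alpha_n}(\theta)$. Since $p_{\alpha_n}\to p_\alpha$ uniformly, for every $s\in\R$ we have
\[
\sum_j|b_j|^2e^{isj/n}=\int_0^{2\pi}b(e^{i(\theta+s/n)})\overline{b(e^{i\theta})}\,\frac{d\theta}{2\pi}\longrightarrow\int_0^{2\pi}e^{isp_\alpha(\theta)}\,\frac{d\theta}{2\pi}.
\]
By L\'evy's continuity theorem, $\sum_{j>xn}|b_j|^2\to\Phi_\alpha(x)$ for almost every $x$. All these functions of $x$ have integral one, so Scheff\'e's lemma gives convergence in $L^1$.
\end{proof}

The resolvent hypothesis holds automatically for normal matrices. If $\alpha$ is rotation invariant, then $p_\alpha=1$ and $\Phi_\alpha$ is a step at $x=1$.

\subsection{Random Connectivity Matrices}

Let $X\in\M_N$ have i.i.d.\ real entries with a fixed law of mean zero and variance one. Fix $\rho\in(0,1)$ and put $A=\rho X/\rho(X)$. We assume that $A$ is admissible with probability tending to one. This is automatic when the law has no atoms, since the eigenvalues are then almost surely distinct.

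We use the following results of \citet[Theorems 1.1 and 1.2 and Section 4.1]{BCG} on $\chi_N(v):=\det(\I-vX/\sqrt N)$. First, $\rho(X)/\sqrt N\to1$ in probability. Second, $\E|\chi_N(v)|^2\leq(1-|v|^2)^{-1}$ for $|v|<1$. Third, $\chi_N$ converges in law, for locally uniform convergence on $|v|<1$, to the zero-free function
\[
\chi(v):=\sqrt{1-v^2}\,\exp\Big(-\sum_{j\geq1}\xi_j\frac{v^j}{\sqrt j}\Big),\qquad\xi_j\ \text{i.i.d.}\ \mathcal{N}(0,1).
\]
It follows that $q=\det(\I-wA)$ converges in law to $q_\infty(w):=\chi(\rho w)$ on $|w|<1/\rho$. The filter $\varphi$ can then be discarded, so that neutrality extends to the connectivity matrix.

\begin{corollary}[{\bf Random networks act as delay lines}]\label{cor:iid}
There is a constant $c=c(\rho)$ such that the following holds with probability tending to one. For $k=\lceil c\log N\rceil$, all $\kappa$-balanced inputs, and all targets $Y$,
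\[
\capa(Y\mid\cP_{n_--k})-\kappa/N\leq\capa(Y\mid\cV(C))\leq\capa(Y\mid\cP_{n_++k})+\kappa/N .
\]
In particular, for standard white noise, $\MC^a_\tau\geq1-1/N$ for $\tau<n_--k$ and $\MC^a_\tau\leq1/N$ for $\tau\geq n_++k$.
\end{corollary}

\begin{proof}
Take $R=\rho^{-1/2}$ and fix $\sqrt\rho<r<r'<1$. The maxima of $|q|$ and $|q|^{-1}$ on $|w|\leq R$ are bounded in probability.

Let $\Delta_{ij}(v)$ be the cofactors of $\I-vX/\sqrt N$. Expansion along row $i$ gives $\chi_N(v)=\gamma_{ij}(v)-vX_{ij}\Delta_{ij}(v)/\sqrt N$, where neither $\gamma_{ij}$ nor $\Delta_{ij}$ involves $X_{ij}$. The two terms are orthogonal in $L^2$, so
\[
\E|\Delta_{ij}(v)|^2\leq N|v|^{-2}\,\E|\chi_N(v)|^2\leq N|v|^{-2}(1-|v|^2)^{-1}.
\]
Cauchy's formula on $|v|=r'$ now gives $\E\max_{|v|\leq r}\sum_{i,j}|\Delta_{ij}(v)|^2=O(N^3)$. With probability tending to one we have $R\rho\sqrt N/\rho(X)\leq r$, and by Cramer's rule we can take $\Lambda=N^2$.

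We apply Theorem~\ref{thm:main}{\bf(iii)} conditionally on $A$, with $\psi=1$, $M=N$, and $\delta=1/N$. With probability tending to one, $2M^2\varepsilon_k\leq\kappa N^{c_0}R^{-k}$ for an absolute constant $c_0$. The claim follows with $c=(c_0+1)/\log R$.
\end{proof}

For one input, the transition can be resolved lag by lag. Let $\mu'$ be the density of the absolutely continuous part of $\mu$ with respect to $d\theta/2\pi$. If $\log\mu'$ is integrable, let $h$ be an outer function with $|h|^2=\mu'$. Otherwise, let $h=0$. Let $\cE$ be the closed span of $w^{-1},w^{-2},\dots$ in $L^2(\mu)$. The Szeg\H{o}--Kolmogorov--Krein and Beurling theorems \citep[see][]{Hoffman} give
\begin{equation}\label{eq:szego}
\dist(g,\cE)^2=\sum_{i\geq0}\big|(\overline hg)^\wedge(i)\big|^2,\qquad g\in L^2(\mu),
\end{equation}
where $(\cdot)^\wedge(i)$ denotes the $i$th Fourier coefficient.

\begin{proposition}[{\bf Memory near lag $\boldsymbol N$}]\label{prop:profile}
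Let $d=1$, fix any weakly stationary input, and put $u=\overline{q_\infty}/q_\infty$ on the unit circle. In the sense of finite-dimensional distributions,
\[
\big(\MC^1_{N+k}\big)_{k\in\mathbb{Z}}\ \longrightarrow\ \Big(1-\sum_{j\leq k}\big|(hu)^\wedge(j)\big|^2\Big)_{k\in\mathbb{Z}} .
\]
The law of the limit depends only on $\rho$ and on the input.
\end{proposition}

\begin{proof}
With probability tending to one the mask is controllable, and then $\cV(C)=\cP_N/q$. Let $\cE_N$ be the span of $w^{-1},\dots,w^{-N}$. Multiplication by $w^{-N}$ is an isometry of $L^2(\mu)$, so $1-\MC^1_{N+k}=\dist(w^k,q^{-1}\cE_N)^2$.

By Skorokhod's representation theorem, we may assume that $q/q_\infty\to1$ uniformly on the circle, almost surely. Multiplying by $q/q_\infty$ and using that the $\cE_N$ increase to a dense subspace of $\cE$, we obtain
\[
\dist(w^k,q^{-1}\cE_N)=(1+o(1))\dist(w^kq/q_\infty,\,q_\infty^{-1}\cE_N)\longrightarrow\dist(w^k,q_\infty^{-1}\cE).
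\]
On the circle, $\overline{q_\infty}$ and its reciprocal are uniform limits of polynomials in $w^{-1}$. Hence $\overline{q_\infty}\,\cE=\cE$ and $q_\infty^{-1}\cE=u\cE$. As $|u|=1$, the limit equals $\dist(w^k\overline u,\cE)$. By \eqref{eq:szego}, its square is $\sum_{j\leq k}|(hu)^\wedge(j)|^2$.
\end{proof}

\section{Discussion}\label{sec:disc}

Like the scalar neutrality theorem, our results concern exact capacities, with noiseless states and unrestricted readouts. They do not remove the numerical difficulties documented by \citet{BGO}. The constant $B$ has not been optimized, and the bounds are informative when $N/d$ is large compared with $\log B/\log R$.

Some assumption on the dependence between channels is needed in Theorem~\ref{thm:main}. If both channels of the network $A=J/2$ carry the same white noise, a random mask almost surely stores $N$ lags of it, whereas $\cD_{N/2+k}$ stores only $N/2+k$. For balanced inputs, the cost of this dependence is $\log\kappa/\log R$ additional lags.

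The lower bound in Proposition~\ref{prop:sharp} uses masks that are concentrated near deterministic matrices. We have not determined whether the logarithm is needed for standard Gaussian masks, nor whether Proposition~\ref{prop:profile} has a counterpart for $d\geq2$.

\section{Conclusion}\label{sec:concl}

With several inputs, the memory of a linear recurrent network does depend on the input mask, but a random mask affects it only by a logarithmic number of lags. Up to this error, which is optimal under our hypotheses, the network is a filtered delay line of length $N/d$ determined by the eigenvalues of the connectivity matrix. This description holds for all targets at once and yields explicit memory curves for large networks.

\end{document}
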